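\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\Reg}{\mathit{Regret}}

\title{\textbf{Online Linear Programming with Selective Delay}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many orders must wait before an online policy can match the offline optimum of a resource allocation linear program. The $n$ orders have arbitrary rewards and bounded real resource consumptions, and they arrive in random order. We give a policy that returns \emph{exactly} the offline optimal allocation with probability $1-\delta$. For a fixed number of resources, it delays only $O(\sqrt{n\log(1/\delta)})$ orders on average over the budget, and it decides all other orders on arrival. No density, finite support or non-degeneracy condition is needed. The same bound holds at every budget for network revenue management and matching with arbitrary rewards, and under the standard smoothness assumptions. The bound is tight. Batching, by comparison, must delay a constant fraction of the orders just to keep the regret bounded. When only $w\le\sqrt{n/\log n}$ orders may wait, we show that the optimal budget-averaged regret is $\Theta(\log(n/w^2))$. The main tool is a sensitivity theorem for linear programs that involves no condition number.
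\end{abstract}

\section{Introduction}
In Online Linear Programming (OLP), $n$ orders arrive one at a time and compete for $m$ limited resources \citep{AWY,LY}. A policy is judged by its regret, the expected reward it loses against the offline optimum. If every order must be answered at once, the regret generally grows with $n$. If all orders can wait until the end, it is zero. Since many businesses can ask some customers to wait, one would like to know how much waiting closes this gap.

\citet{XMX} show that a short delay suffices when there are few order types. \citet{XGY} show that continuous rewards are very different. They cut the horizon into $K$ batches and obtain regret of order $\log K$. Bounded regret then requires batches whose length is proportional to $n$, so $\Theta(n)$ customers wait and the total delay is $\Theta(n^2)$. They propose treating delay as a resource, and they leave its efficient allocation open.

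Batching delays an order because of its arrival time. In this paper the policy looks at an order before deciding whether to delay it. We call this \emph{selective delay}, and we study two questions. (1) How much delay does any policy need in order to approach or reach the offline optimum? (2) Can an algorithm meet this bound without assumptions on the distribution of the orders?

\subsection{Main Contributions}
Our main result, Theorem~\ref{thm:exact}, is a square-root law for waitlists. A single policy recovers the offline optimal allocation with probability $1-\delta$, for every instance in random order and every budget. Averaged over budgets, it delays $O(\sqrt{n\log(1/\delta)})$ orders. Orders may offer several options, so matching and order fulfillment are included.

No averaging is needed in the two standard models of the literature (Proposition~\ref{prop:every}). The first has finitely many consumption vectors and arbitrary rewards. It contains the multisecretary instances on which immediate decisions must incur $\Omega(\log^2 n)$ or polynomial regret \citep{Za,BKK}. The second is the smooth model of \citet{XGY}. There we reduce the number of delayed orders from $\Theta(n)$ to $O(\sqrt{n\log n})$, and we strengthen bounded regret to exact optimality with high probability. The rate is optimal in both $n$ and $\delta$ (Proposition~\ref{prop:lb}). For arbitrary data, the average over budgets cannot be replaced by a maximum (Proposition~\ref{prop:bad}).

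The result rests on a sensitivity theorem (Theorem~\ref{thm:stable}). Take any allocation LP and a random budget, and count the orders whose optimal decision changes under \emph{some} budget perturbation of size $\rho\ge1$. The expected count is $O(\rho)$, however many orders there are and however badly the LP is conditioned. The constant is independent of the data, although it grows as $m^{O(m)}$.

We also determine what less delay can buy. If $w$ orders are delayed, the total delay is $D$, and no order waits more than $B$ periods, then the regret in the smooth model is at least of order
\[
\log\frac{n}{\min\{B,\;w^2,\;D^{2/3}\}}
\]
(Theorem~\ref{thm:lb}). Theorem~\ref{thm:trade} attains this for arbitrary data, on average over budgets, up to a factor $\sqrt{\log B}$ in $w$ and $D$. In managerial terms, a well-chosen waitlist of about $\sqrt B$ orders does the work of a batch of $B$ orders.

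\subsection{Related works}
Without delay, the regret is bounded for finitely many types \citep{AG} and logarithmic for smooth non-degenerate distributions \citep{Bray}. \citet{JMZ} and \citet{CW} obtain $O(\log^2n)$ under weaker conditions, and \citet{Za} shows that this rate can be necessary. Polynomial regret is unavoidable when little mass lies near the acceptance threshold \citep{BKK,Zb}.

The closest work on delay is that of \citet{XMX} and \citet{XGY}, described above. \citet{GY} give competitive ratios when some customers are patient. Selective postponement has been studied for consolidating shipments \citep{AMX} and for returning secretaries \citep{HW}. In the shortlist model of \citet{ASS}, every item that is finally accepted must be on the shortlist, which here would mean $\Theta(n)$ items.

The one-dimensional ancestor of our main result is the theorem of \citet{MP}: one pass and $\Theta(\sqrt n)$ memory find the exact median of a randomly ordered stream. \citet{QZ} extend it to other ranks. Their method of keeping the items closest in rank to the current threshold essentially gives the multisecretary case of our result. It relies on a linear order of the items, which a general LP does not have.

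We borrow several ideas. Solving a scaled LP that includes the current order comes from \citet{KRTV}. Withholding a decision where plausible solutions disagree comes from active learning \citep{CAL}. The proof of Proposition~\ref{prop:every}(a) starts with a classical proximity argument \citep{CGST}, whose constant depends on subdeterminants. The projection in the proof of Theorem~\ref{thm:stable} is the contraction operation for zonotopal tilings \citep{RZ}. Geometric re-solving schedules appear in \citet{AWY} and \citet{LWZ}. The hard instances in Propositions~\ref{prop:lb} and~\ref{prop:bad} adapt an example of Kleinberg that is analyzed by \citet{AG}.

Section~\ref{sec:prelim} sets up the model and three basic lemmas. Section~\ref{sec:results} states the lower bounds and the algorithms, Section~\ref{sec:proofs} proves the theorems, and Section~\ref{sec:concl} concludes. The remaining proofs are in the appendix.

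\section{Preliminaries}\label{sec:prelim}
The total resource is $b=nd$ with $d\in\R^m_+$. Each order is a menu of at most $L$ options, where $L\ge2$. Option $o$ has a reward $r_o\in\R$ and a consumption $a_o\in[0,1]^m$. The first option is rejection, with zero reward and zero consumption. The usual accept-or-reject problem is the case $L=2$.

A decision $x_j$ on order $j$ is a probability vector on its menu. It is \emph{pure} if it selects one option and \emph{fractional} otherwise. An allocation $x$ consists of one decision for each order of a set $S$. Write $r(x)=\sum_or_ox_o$ and $a(x)=\sum_oa_ox_o$. For $c\in\R^m_+$, consider
\[
\LP(S,c):\qquad \max\ r(x)\quad\text{s.t.}\quad a(x)\le c .
\]
The net value of option $o$ at price $p$ is $\Delta_o(p)=r_o-a_o^Tp$, and $g_j(p)$ is the largest net value in the menu of $j$. We say that $p$ \emph{supports} $x$ if $x$ uses only options of largest net value. By duality, the optimal value is $\min_{p\ge0}\{c^Tp+\sum_{j\in S}g_j(p)\}$. For every $x$ and $p$,
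\begin{equation}\label{eq:gap}
c^Tp+\sum_{j\in S}g_j(p)-r(x)=\sum_{j\in S}\sum_{o\in j}x_o\bigl(g_j(p)-\Delta_o(p)\bigr)+p^T(c-a(x)).
\end{equation}
Thus a feasible $x$ and a price $p\ge0$ are both optimal exactly when $p$ supports $x$ and $p^T(c-a(x))=0$.

We work in the \emph{random-order model}: the set $I$ of $n$ orders is arbitrary and unknown, and its arrival order is uniformly random. By conditioning on $I$, upper bounds in this model apply to i.i.d.\ orders from any unknown distribution. Let $S_t$ be the set of the first $t$ arrivals. The regret $\Reg_n(\pi)$ of a policy $\pi$ is the expected difference between the value of $\LP(I,b)$ and the reward of $\pi$.

To break ties, each order receives an independent uniform label on arrival. Conditional on the labels, the arrival order is still uniform. Rank all options by label, and then by position in the menu. The \emph{score} of an allocation $x$ is the vector $(r(x),x)$, with the coordinates of $x$ listed by rank. Scores are compared lexicographically. Let $x(S,c)$ be the unique feasible allocation with the highest score. It is an optimal solution of $\LP(S,c)$.

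\begin{lem}\label{lem:basic}
(a) Let $x=x(S,c)$, $S'\subseteq S$ and $\theta\in[0,1]$. Then
\[
x\bigl(S',\,a(x|_{S'})+\theta(c-a(x))\bigr)=x|_{S'}.
\]
(b) The allocation $x(S,c)$ is continuous in $c$ and has at most $m$ fractional decisions.
\end{lem}

Throughout, $\|\cdot\|$ is the sup norm and logarithms are natural. The letters $C$ and $\gamma$ denote positive constants that may change from line to line.

Let $a_j(p)$ be the consumption of the first option of $j$ with the largest net value at $p$. Let $\psi(p)$ be its mean, taken over $I$ in the random-order model and over the distribution in the i.i.d.\ model. For a set $S$ of orders, define
\[
Z(S)=1+|S|^{-1/2}\sup_{p\in\R^m}\Bigl\|\sum_{j\in S}a_j(p)-|S|\psi(p)\Bigr\|.
\]
\begin{lem}\label{lem:vc}
In either model, if $S$ consists of the arrivals in a fixed set of periods, then $\E[Z(S)^2]\le C$, where $C$ depends only on $m$ and $L$.
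\end{lem}

Our main result needs no further assumptions. We use the following smooth model for a lower bound and for comparison with earlier work. After a change of units, it is implied by Assumptions 1 and 2 of \citet{XGY}.

\begin{assumption}\label{as:smooth}
The orders are i.i.d., $L=2$, and accepting order $j$ has reward $r_j\in[0,1]$ and consumption $a_j$. Given $a_j$, the reward has a density bounded by $\beta$. The entries of $d$ are positive. The function $g(p)=d^Tp+\E(r_1-a_1^Tp)^+$ has a minimizer $p^*$ with positive entries, and near $p^*$ it has a continuous positive definite Hessian.
\end{assumption}

\begin{lem}\label{lem:price}
Under Assumption~\ref{as:smooth}, almost surely, for all $c$ and every optimal price $p$ of $\LP(S_t,c)$,
\[
\min\{1,\|p-p^*\|\}\le C\bigl(\|c-td\|+Z(S_t)\sqrt t\bigr)/t .
\]
\end{lem}

\section{Online Linear Programming with Selective Delay}\label{sec:results}
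Order $t$ arrives in period $t$. A policy knows $n$ and $b$. It may decide the order at once or put it on a waitlist and decide it later. Decisions are irrevocable, they must all be made by the end of period $n$, and they must respect the budget on every sample path. Let $N$ be the number of orders ever put on the waitlist. The \emph{total delay} is the sum of the waiting times, and a policy has \emph{patience} $B$ if no order waits more than $B$ periods. Batching with batch size $B$ is one such policy.

We allow fractional decisions, which only strengthens the lower bounds. Our two algorithms make at most $m$ and $2m$ fractional decisions, respectively. If orders are indivisible, rejecting those few orders gives a feasible policy. Rounding the offline LP solution incurs the same kind of loss.

\subsection{Lower Bounds}
The first bound applies to every way of using delay, with any number of resources.

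\begin{thm}\label{thm:lb}
Under Assumption~\ref{as:smooth}, let $\pi$ be a policy with patience $B$, with $\E N\le w$, and with expected total delay at most $D$. Even if $\pi$ knows the distribution,
\[
\Reg_n(\pi)\ge \gamma\log\frac{n}{1+\min\{B,w^2,D^{2/3}\}}-C,
\]
where $\gamma$ and $C$ depend only on the distribution and on $d$.
\end{thm}

Bounded regret therefore requires $\Omega(\sqrt n)$ delayed orders and total delay $\Omega(n^{3/2})$. The case $B=n/K$ also extends the single-resource bound $\Omega(\log K)$ of \citet{XGY} to several resources. The next result shows what it costs to be exactly optimal.

\begin{prop}\label{prop:lb}
Consider the multisecretary problem: $m=1$, unit consumptions, i.i.d.\ rewards and $d\in(0,1)$. There are constants $\gamma,C$, depending only on $d$, such that the following holds for $n\ge C$ and $0\le w\le\gamma n$. Consider policies for which, after some fixed period $h\in[n/3,2n/3]$, at most $w$ orders are waiting in expectation.
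\begin{enumerate}
\item[(a)] For every atomless distribution of positive rewards, every such policy falls short of the offline optimum with probability at least $\gamma e^{-Cw^2/n}$.
\item[(b)] For some distribution on $[0,1]$, which depends on $n$ and $w$, every such policy has regret at least $\gamma\sqrt n\,e^{-Cw^2/n}$.
\end{enumerate}
\end{prop}

By (a), failure probability $\delta$ requires $\E N=\Omega(\sqrt{n\log(1/\delta)})$, for $\delta$ between $e^{-\gamma n}$ and a small constant. By (b), a regret that is bounded uniformly over reward distributions requires $\E N=\Omega(\sqrt{n\log n})$. Part (b) with $w=0$ shows that any $K\ge2$ equal batches have worst-case regret $\Omega(\sqrt n)$.

\subsection{Algorithms for OLP with Selective Delay}
\subsubsection{Recovering the Offline Optimum}
Call an order $j\in S$ \emph{$\rho$-stable in $\LP(S,c)$} if $x_j(S,c')$ is one and the same pure decision for all $c'\ge0$ with $\|c'-c\|\le\rho$. Algorithm~\ref{alg:exact} decides the stable orders and delays the others.

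\begin{algorithm}[H]
\caption{Input: $n$, $d$ and $\delta\in(0,1)$}\label{alg:exact}
\begin{algorithmic}[1]
\For{$t=1,\dots,n$}
\State Set $\rho_t=2\sqrt{t\log\bigl(4mn/(t\delta)\bigr)}$.
\If{order $t$ is $\rho_t$-stable in $\LP(S_t,td)$}
\State Give it the option $x_t(S_t,td)$ if that option fits, and reject it otherwise.
\Else
\State Put it on the waitlist $W$.
\EndIf
\EndFor
\State Decide the orders in $W$ according to $x(W,b')$, where $b'$ is the remaining resource.
\end{algorithmic}
\end{algorithm}

Let $\Gamma=(3L^2m^{3/2})^m$.

\begin{thm}\label{thm:exact}
Algorithm~\ref{alg:exact} has the following properties.
\begin{enumerate}
\item[(a)] For every set $I$ of orders and every $d\ge0$, it outputs the offline optimal allocation $x(I,nd)$ with probability at least $1-\delta$.
\item[(b)] For every $I$ and every arrival order, the average of $N$ over $d\in[0,1]^m$ is at most $7\Gamma\sqrt{n\log(4m/\delta)}$.
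\item[(c)] Let the orders be i.i.d.\ from any fixed distribution, and let $\delta=n^{-2}$. Then for almost every $d\in[0,1]^m$, we have $\E N=O(\sqrt n\log^2n)$ as $n\to\infty$.
\end{enumerate}
\end{thm}

The rewards need not be bounded. If they lie in $[0,1]$, the choice $\delta=n^{-2}$ gives regret at most $1/n$. For fixed $m$ and $L$, the stability test takes polynomial time, since the linear pieces of $c\mapsto x(S_t,c)$ are indexed by faces of an arrangement of $O(t)$ hyperplanes in $\R^m$. Part (b) follows from a deterministic statement about linear programs.

\begin{thm}\label{thm:stable}
For every set $S$ of $t$ orders, every $j\in S$ and every $\rho\ge1$,
\[
\vol\bigl\{d\in[0,1]^m:\ j\text{ is not $\rho$-stable in }\LP(S,td)\bigr\}\le\frac{\Gamma\rho}{t}.
\]
\end{thm}

Summing over $j$, an LP of any size has at most $\Gamma\rho$ unstable orders on average. Note that stability refers to all perturbations at once, so each unstable order may be changed by a different perturbation.

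\subsubsection{Guarantees at Every Budget}
In the two standard models, the same algorithm needs no averaging.

\begin{prop}\label{prop:every}
Algorithm~\ref{alg:exact} satisfies $\E N\le C\sqrt{n\log(4m/\delta)}$ in each of the following cases.
\begin{enumerate}
\item[(a)] All consumption vectors lie in a finite set $\mathcal A$, while the rewards and $d$ are arbitrary. Here $C$ depends only on $\mathcal A$. For matching, where $\mathcal A=\{0,e_1,\dots,e_m\}$, we have $C=O(m^4)$.
\item[(b)] Assumption~\ref{as:smooth} holds. Here $C$ depends only on the distribution and on $d$.
\end{enumerate}
\end{prop}

Part (a) matches both parts of Proposition~\ref{prop:lb}. In particular, for network revenue management with arbitrary rewards in $[0,1]$, delaying $\Theta(\sqrt{n\log n})$ orders is necessary and sufficient for bounded worst-case regret. Without such structure, exceptional budgets do exist.

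\begin{prop}\label{prop:bad}
Let $m=1$, $L=2$ and $d=1/2$. For each large $n$, there is a distribution with rewards in $[0,1]$ under which every policy with $\E N\le n/40$ has regret at least $\gamma\sqrt n$, where $\gamma$ is an absolute constant.
\end{prop}

\subsubsection{Limited Patience and Delay Budget}
Now suppose that the patience is an integer $B$ with $2\le B\le n$. Let $\kappa$ be the least positive integer with $n2^{-\kappa}\le B$. Cut the horizon after the periods $\lfloor n2^{-i}\rfloor$ for $1\le i\le\kappa$, and after the periods $n-\lfloor n2^{-i}\rfloor$ for $2\le i\le\kappa$. This gives blocks of orders $E_1,\dots,E_{2\kappa}$ with lengths $\tau_1,\dots,\tau_{2\kappa}$. Up to constant factors, the lengths double until the middle of the horizon and then halve. The first and last lengths are at most $B$.

\begin{algorithm}[H]
\caption{Input: $n$, $d$ and $B$}\label{alg:trade}
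\begin{algorithmic}[1]
\State On arrival, add independent Uniform$[0,1/n]$ noise to the reward of each option except rejection.
\For{$k=1,\dots,2\kappa$}
\State Let $X_{k-1}=\sum_{i<k}(c_i-\tau_id)$. Set $d_k=d$ if $k\le\kappa$, and $d_k=d-X_{k-1}/\tau_k$ otherwise.
\State If $d_k$ has a negative entry, reject all remaining orders and stop.
\If{$k\in\{1,2\kappa\}$}
\State Run Algorithm~\ref{alg:exact} on $E_k$ with input $(\tau_k,d_k,1/B)$, and set $c_k=\tau_kd_k$.
\Else
\State Solve $\LP(E_{k-1},\tau_{k-1}d_k)$, obtaining an optimal price $p_k$ and a slack vector $s_k$.
\State Give each order of $E_k$, on arrival, its first option of largest net value at $p_k$.
\State If such an option does not fit, reject it and all remaining orders, and stop.
\State Set $c_k=\sum_{j\in E_k}a_j(p_k)+(\tau_k/\tau_{k-1})s_k$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:trade}
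Fix $\underline d\in(0,1)$, and let $I$ be any set of orders with rewards in $[0,1]$. Algorithm~\ref{alg:trade} has patience $B$. On average over $d\in[\underline d,1]^m$, it satisfies
\[
\Reg_n\le C\Bigl(1+\log\frac nB\Bigr)\qquad\text{and}\qquad \E N\le C\sqrt{B\log B},
\]
where $C$ depends only on $m$, $L$ and $\underline d$.
\end{thm}

With $K=n/B$, this is the $O(\log K)$ regret of batching. The total delay falls from order $B^2$ to order $B^{3/2}\sqrt{\log B}$, and the price changes only $O(\log K)$ times between the first and last blocks.

Theorems~\ref{thm:lb} and~\ref{thm:trade} determine the worst-case tradeoff when regret and delay are both averaged over budgets. For the lower bound, apply Theorem~\ref{thm:lb} and Jensen's inequality to the multisecretary problem with uniform rewards, where the constants are uniform over compact sets of $d\in(0,1)$. For the upper bound, take $B$ of order $w^2/\log w$. The optimal regret with $w$ delayed orders is then $\Theta(\log(n/w^2))$ for $C\le w\le\sqrt{n/\log n}$. In the same way, the optimal regret with total delay $D$ is $\Theta(\log(n^{3/2}/D))$ for $C\le D\le n^{3/2}/\log n$.

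\section{Proofs}\label{sec:proofs}
\subsection{Proof of Theorem~\ref{thm:lb}}
Let $x_j\in[0,1]$ be the accepted fraction of order $j$. Define
\[
\Delta_j=r_j-a_j^Tp^*,\quad x_j^0=\one\{\Delta_j>0\},\quad \mu_j=\E|x_j-x_j^0|,\quad Y=p^{*T}\Bigl(b-\sum_ja_jx_j\Bigr)\ge0 .
\]
Since $\nabla g(p^*)=0$, we have $\E[a_jx_j^0]=d$. Let $G(p)=b^Tp+\sum_j(r_j-a_j^Tp)^+$, and let $\hat p$ minimize $G$ over $p\ge0$. The price $\hat p$ is bounded because $b^T\hat p\le G(0)\le n$. Lemmas~\ref{lem:vc} and~\ref{lem:price} therefore give $\E\|\hat p-p^*\|^2\le C/n$. By convexity and the Cauchy--Schwarz inequality,
\[
\E[G(p^*)-G(\hat p)]\le\E\Bigl[\Bigl(b-\sum_ja_jx_j^0\Bigr)^T(p^*-\hat p)\Bigr]\le C .
\]
By \eqref{eq:gap}, $G(p^*)-r(x)=\sum_j|\Delta_j||x_j-x_j^0|+Y$. For every $\theta\ge0$, the density bound gives $\E[|\Delta_j||x_j-x_j^0|]\ge\theta(\mu_j-2\beta\theta)$. Taking $\theta=\mu_j/(4\beta)$, we obtain
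\begin{equation}\label{eq:energy}
\E Y+\sum_j\mu_j^2\le C(1+\Reg_n(\pi)).
\end{equation}

We next show that the noise in the last $s$ orders must be absorbed by decisions made after period $n-s$. Let $\xi_j=p^{*T}(a_jx_j^0-d)$. These variables are i.i.d., bounded and centered. They are not identically zero. Indeed, $\xi_j=-p^{*T}d<0$ when $\Delta_j\le0$, and if this event were null, then $\nabla g$ would be constant on $\{p\le p^*\}$, contrary to positive definiteness. We have
\begin{equation}\label{eq:balance}
\sum_j\xi_j=-Y-\sum_jp^{*T}a_j(x_j-x_j^0).
\end{equation}

Fix an integer $1\le s\le n/2$. Let $\zeta$ be the indicator of $\{\sum_{j>n-s}\xi_j>0\}$ minus its mean. Multiply \eqref{eq:balance} by $\zeta$ and take expectations. The left side becomes $\E(\sum_{j>n-s}\xi_j)^+\ge\gamma\sqrt s$. For $j\le n-2s$, the variable
\[
p^{*T}a_j(x_j-x_j^0)\,\one\{j\text{ is decided by period }n-s\}
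\]
is independent of $\zeta$, so it contributes nothing. Let $w_s$ be the expected number of orders $j\le n-2s$ that are still waiting after period $n-s$, and let $M_u=\sum_{j>n-u}\mu_j$. As $|\zeta|\le1$, there is a constant $\gamma_0>0$ with
\[
3\gamma_0\sqrt s\le\E Y+w_s+M_{2s}.
\]
Let $\mathcal S=\{s\le n/2:w_s\le\gamma_0\sqrt s\}$. For $s\in\mathcal S$, either $\E Y$ or $M_{2s}$ is at least $\gamma_0\sqrt s$. Hardy's inequality $\sum_u(M_u/u)^2\le4\sum_j\mu_j^2$ and \eqref{eq:energy} then give
\[
\sum_{s\in\mathcal S}\frac1s\le\sum_{s\le n/2}\Bigl(\frac{\E Y}{\gamma_0s^{3/2}}+\frac{M_{2s}^2}{\gamma_0^2s^2}\Bigr)\le C(1+\Reg_n(\pi)).
\]

It remains to show that $\mathcal S$ is large. We have $w_s=0$ for $s\ge B$, and $w_s\le w$ for all $s$. So $\mathcal S$ contains every $s\le n/2$ with $s\ge\min\{B,w^2/\gamma_0^2\}$. Also $\sum_sw_s\le D$. Hence the sum of $1/s$ over those $s\in(D^{2/3},n/2]$ that lie outside $\mathcal S$ is at most $\sum_{s>D^{2/3}}w_s/(\gamma_0s^{3/2})\le1/\gamma_0$. Summing the harmonic series in each case proves the theorem. \qed

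\subsection{Proof of Theorem~\ref{thm:exact}}
For part (a), condition on the labels and let $x^*=x(I,b)$. This allocation does not depend on the arrival order. Define
\[
c_t^*=a(x^*|_{S_t})+\tfrac tn\bigl(b-a(x^*)\bigr)\ge0 .
\]
By Lemma~\ref{lem:basic}(a), $x(S_t,c_t^*)=x^*|_{S_t}$.

Suppose that $\|c_t^*-td\|\le\rho_t$ for all $t$. Then $x_t(S_t,td)=x_t^*$ for every order $t$ that passes the stability test. These options all fit, because $x^*$ is feasible. The remaining resource at the end is $a(x^*|_W)+b-a(x^*)$, so by Lemma~\ref{lem:basic}(a) the last step outputs $x^*|_W$. The output is therefore $x^*$.

We now bound the probability that some $\|c_t^*-td\|$ exceeds $\rho_t$. Each coordinate $X_t$ of $c_t^*-td$ is a centered sum of $t$ numbers in $[0,1]$, drawn without replacement. Hence $\E e^{\lambda X_t}\le e^{\lambda^2t/8}$ \citep{Hoeff}, and $X_t/(n-t)$ is a martingale for $t<n$. For $T\le n/2$, Doob's inequality gives
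\[
\Prb\Bigl\{\max_{t\le T}X_t\ge\rho\Bigr\}\le\inf_{\lambda>0}\exp\Bigl(-\frac{\lambda\rho}n+\frac{\lambda^2T}{2n^2}\Bigr)=e^{-\rho^2/(2T)} .
\]
Take $T=n2^{-k}$ with $k\ge1$. For $t\in(T/2,T]$ we have $\rho_t^2\ge2T\log(4m2^k/\delta)$. A union bound over $k$, the $m$ coordinates and the two signs bounds the probability of a violation at some $t\le n/2$ by $\delta/2$. For $t>n/2$, note that $-X_t$ is the centered sum of the last $n-t$ numbers, and that $\rho_t\ge\rho_{n-t}$. The same bound applies to the reversed sequence. This proves (a).

For part (b), we have $\rho_t\ge1$, so Theorem~\ref{thm:stable} bounds the average of $N$ by $\Gamma\sum_t\rho_t/t$. The summand decreases in $t$. By Jensen's inequality for the density $1/(2\sqrt u)$ on $(0,1)$,
\begin{equation}\label{eq:sum}
\sum_{t=1}^n\frac{\rho_t}t\le2\sqrt n\int_0^1\sqrt{\frac{\log(4m/(u\delta))}{u}}\,du\le4\sqrt{n\bigl(2+\log(4m/\delta)\bigr)}\le7\sqrt{n\log(4m/\delta)} .
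\end{equation}

For part (c), run all horizons on one infinite sequence of orders, and write $N_n$ for $N$. The stability test does not depend on earlier decisions, and $\rho_t$ increases with $n$. Hence $N_n$ is nondecreasing in $n$. By (b), $\sum_k\E N_{2^k}/(2^{k/2}k^2)$ has a finite integral over $d$, so it is finite for almost every $d$. Monotonicity extends the resulting bound from powers of two to all $n$. \qed

\subsection{Proof of Theorem~\ref{thm:stable}}
An order changes its decision only across certain walls in budget space. We bound the volume near a wall by induction on the number of resources. The induction needs a class of problems that is closed under projection.

A \emph{system} in a Euclidean space $V$ is a finite set of orders whose options have rewards in $\R$ and consumptions in $V$. There are no sign restrictions, and prices range over all of $V$. A price $p$ divides each menu into \emph{classes} of options with equal net value. The system is \emph{generic} if the following holds for every $p$: whenever weights $(\lambda_o)$ sum to zero on each class and satisfy $\sum_o\lambda_oa_o=0$, they are all zero. Let $P$ be the polytope of all total consumptions $a(y)$ of allocations $y$.

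\begin{lem}\label{lem:generic}
(a) In a generic system, for each $c\in P$ exactly one allocation $y(c)$ has consumption $c$ and is supported by some price. It is continuous in $c$ and has at most $\dim V$ fractional decisions.

(b) Let $S$ be a set of orders as in Section~\ref{sec:prelim}. For each resource $i$, add $t'$ dummy orders with the options $(0,0)$ and $(0,e_i)$. The rewards can be perturbed so that the resulting system in $\R^m$ is generic and $y(c)|_S=x(S,c)$ for all $c\in[0,t']^m$.
\end{lem}

For two options $o\ne o'$ of one order in a generic system, define the \emph{wall}
\[
F_{o,o'}=\{c\in P:\ y_o(c)>0\text{ and }y_{o'}(c)>0\}.
\]
For a set $F$, write $F^R$ for the union of the closed Euclidean balls of radius $R$ centered in $F$. The sets below are semialgebraic, and hence measurable.

\begin{lem}\label{lem:wall}
Consider a generic system of $J$ orders in dimension $k\ge1$. Suppose that each menu has at most $L$ options, whose consumptions form a set of Euclidean diameter at most $\alpha$. Let $q=\binom L2$. Then for every wall $F$ and every $R>0$,
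\[
\vol_k(F^R)\le v_k:=k\,(2R+\alpha)\bigl(q(J\alpha+2R)\bigr)^{k-1}.
\]
\end{lem}

\begin{proof}
A generic system in dimension $0$ has only singleton classes, so its walls are empty. This starts the induction with $v_0=0$, where $\vol_0$ is counting measure.

Let $F=F_{o,o'}$ be a nonempty wall in dimension $k$, and let $v=a_o-a_{o'}$. The options $o$ and $o'$ share a class at some price, so genericity gives $v\ne0$. The prices at which they share a class form a hyperplane $p_0+V'$, where $V'=v^\perp$. Let $\Pi$ be the orthogonal projection onto $V'$.

\emph{The projected system.} Delete the option $o'$, and replace every other option $(r,a)$ by $(r-a^Tp_0,\Pi a)$. This gives a system in $V'$ that satisfies the same bounds $J$, $L$ and $\alpha$. Its net values at $p'\in V'$ equal the original net values at $p_0+p'$.

The projected system is generic. Suppose that $\lambda$ sums to zero on its classes at $p'$ and that $\sum_u\lambda_u\Pi a_u=0$. Then $\sum_u\lambda_ua_u=\sigma v$ for some $\sigma\in\R$. Subtract $\sigma$ from the weight of $o$, and give $o'$ the weight $\sigma$. The new weights sum to zero on the original classes at $p_0+p'$, and their total consumption is zero. So they all vanish. This gives $\sigma=0$, and then $\lambda=0$.

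Let $P'$ and $y'(\cdot)$ be the polytope and the allocation map of the projected system. For $z\in P'$, let $\Phi(z)=\sum_uy'_u(z)a_u\in V$, computed with the original consumptions. Take $c\in F$. The allocation $y(c)$ uses both $o$ and $o'$, so it is supported by a price $p_0+p'$ with $p'\in V'$. Moving its mass from $o'$ to $o$ gives an allocation of the projected system that is supported by $p'$ and has consumption $\Pi c$. By uniqueness, this allocation is $y'(\Pi c)$. Therefore
\begin{equation}\label{eq:graph}
c\in\Phi(\Pi c)-[0,1]\,v\qquad\text{for all }c\in F .
\end{equation}

\emph{The length of a fiber.} Fix $z\in V'$, and take two points of $F^R$ that project to $z$. They lie within $R$ of points $c_1,c_2\in F$. The points $z_i=\Pi c_i$ belong to $P'$ and lie within $R$ of $z$. By \eqref{eq:graph}, the distance between our two points is at most $2R+\alpha+\|\Phi(z_1)-\Phi(z_2)\|_2$.

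An order contributes at most $\alpha$ to the last term, and it contributes only if its decisions in $y'(z_1)$ and $y'(z_2)$ differ. In that case, by continuity, its decision is fractional somewhere on the segment from $z_1$ to $z_2$. Then $z\in(F')^R$ for one of its walls $F'$ in the projected system. So the fiber of $F^R$ over $z$ has length at most
\[
2R+\alpha+\alpha\sum_{F'}\one\{z\in(F')^R\},
\]
where the sum runs over the at most $Jq$ walls of the projected system.

The fiber is empty unless $z\in(P')^R$. This set has diameter at most $J\alpha+2R$, and hence volume at most $(J\alpha+2R)^{k-1}$. By Fubini's theorem and the induction hypothesis,
\[
\vol_k(F^R)\le(2R+\alpha)(J\alpha+2R)^{k-1}+\alpha Jq\,v_{k-1}\le v_k .\qedhere
\]
\end{proof}

We can now prove the theorem. It is trivial for $\rho>t$, so let $1\le\rho\le t$. All budgets in the stability test then lie in $[0,2t]^m$. Apply Lemma~\ref{lem:generic}(b) with $t'=2t$, which gives $J=(2m+1)t$ and $\alpha=\sqrt m$. Let $R=\sqrt m\rho$.

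If $j$ is not $\rho$-stable in $\LP(S,td)$, then by continuity its decision is fractional at some $c\ge0$ with $\|c-td\|\le\rho$. So $td\in F^R$ for one of the at most $q$ walls $F$ of $j$. By Lemma~\ref{lem:wall}, the volume of such $d$ is at most
\[
\frac{q\,v_m}{t^m}\le\frac{q\,m\cdot3\sqrt m\,\rho\,\bigl(q(2m+3)\sqrt m\,t\bigr)^{m-1}}{t^m}\le\bigl(5qm^{3/2}\bigr)^m\frac\rho t\le\frac{\Gamma\rho}t .
\]
This proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:trade}}
The added noise costs at most $1$ in regret, so we work with the perturbed rewards, which lie in $[0,2]$. Almost surely, no price creates a tie in more than $m$ orders, since $m+1$ linear equations in $m$ unknowns with independent continuous right-hand sides have no solution. Condition on the noise and the labels. Define
\[
Z_k=Z(E_k),\qquad \bar Z_k=\sum_{i\le k}2^{-(k-i)/2}Z_i .
\]
These variables do not depend on $d$. By Lemma~\ref{lem:vc} and Minkowski's inequality, $\E\bar Z_k^2\le C$. We will fix the arrival order and average over $d$.

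\emph{Transferring prices.} An \emph{outcome} on a set $E$ is a triple $(p,x,s)$ in which $p\ge0$ supports the allocation $x$, $s\ge0$ and $p^Ts=0$. Its \emph{usage} is $c=a(x)+s$. By \eqref{eq:gap}, $p$ and $x$ are then optimal for $\LP(E,c)$. Let $E$ and $E'$ each be a block or the whole set $I$. If $p$ supports $x'$ on $E'$, then $(p,x',|E'|s/|E|)$ is an outcome on $E'$. Since at most $m$ orders are tied, its usage $c'$ satisfies
\begin{equation}\label{eq:transfer}
\Bigl\|\frac{c'}{|E'|}-\frac c{|E|}\Bigr\|\le m\Bigl(\frac{Z(E)}{\sqrt{|E|}}+\frac{Z(E')}{\sqrt{|E'|}}\Bigr),\qquad\text{where }Z(I)=1 .
\end{equation}

Each middle block implements an outcome with usage $c_k$, unless the algorithm stops. So does each call of Algorithm~\ref{alg:exact}, unless it fails. Given the earlier arrivals and the set of orders in a block, the order within that block is uniform. By Theorem~\ref{thm:exact}(a), each call therefore fails with probability at most $1/B$. A failure loses at most $2B$, and the call still uses at most $c_k$. At a cost of $4$ in regret, we may assume that both calls succeed.

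\emph{Tracking the budget.} By \eqref{eq:transfer}, the error $c_k-\tau_kd_k$ has norm at most $C(Z_{k-1}+Z_k)\sqrt{\tau_k}$, and it is zero in the first and last blocks. If the algorithm stops inside a middle block, we still define $c_k$ by the same formula. For $k\le\kappa$, the vector $X_k$ is the sum of the errors so far. For $k>\kappa$, it equals the error of block $k$. Hence, whenever these vectors are defined,
\begin{equation}\label{eq:track}
\|X_{k-1}\|,\ \|X_k\|\le C_1\bar Z_k\sqrt{\tau_k}.
\end{equation}
Let $T_k=\sum_{i\ge k}\tau_i$. We have $T_k\le C\tau_k$ for $k>\kappa$, and $T_k\le CT_{k+1}$ for $k<2\kappa$. Call block $k$ \emph{bad} if $C_1\bar Z_k\sqrt{\tau_k}>\gamma_1T_k$, where $\gamma_1$ is a small enough constant. If no block up to $k$ is bad, then \eqref{eq:track} gives $d_k\ge0$ and $\sum_{i\le k}c_i=b-T_{k+1}d+X_k\le b$. Here $X_{2\kappa}=0$. So the algorithm does not stop before the first bad block.

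Let $p^*$ be an optimal price of $\LP(I,b)$, and note that $\|p^*\|_1\le2/\underline d$. If block $k$ implements the outcome $(p,x,s)$, define its loss by
\[
\ell_k=\sum_{j\in E_k}g_j(p^*)+p^{*T}c_k-r(x).
\]
If no block is bad, then $\sum_kc_k=b$, and the realized regret is $\sum_k\ell_k$. If $k$ is the first bad block, the realized regret is at most
\[
\sum_{i<k}\ell_i+2T_k+p^{*T}(T_kd-X_{k-1})\le\sum_{i<k}\ell_i+CT_k\le\sum_{i<k}\ell_i+C\bar Z_k^2 .
\]
The first inequality holds because block $k-1$ is not bad, or because $X_0=0$. The second holds because block $k$ is bad and $\tau_k\le T_k$.

\emph{The loss of a block.} Let $\omega(d,\epsilon)$ be the $\ell_1$-diameter of the set of all optimal prices of $\LP(I,nd')$ with $\|d'-d\|\le\epsilon$.

\begin{lem}\label{lem:omega}
If $0<\epsilon\le\underline d/6$, the average of $\omega(d,\epsilon)$ over $d\in[\underline d,1]^m$ is at most $C\epsilon$.
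\end{lem}

Transfer the offline outcome to $E_k$, obtaining an outcome $(p^*,x^*,s^*)$ with usage $c^*$. Transfer $(p,x,s)$ to $I$, obtaining an outcome with usage $nd'$. By \eqref{eq:transfer} and \eqref{eq:track}, the vectors $c_k/\tau_k$, $c^*/\tau_k$ and $d'$ all lie within $\epsilon_k:=C_2\bar Z_k/\sqrt{\tau_k}$ of $d$. Since $(p,x,s)$ is an outcome and $p^Ts^*\ge0$, we have $r(x)-p^Tc_k\ge r(x^*)-p^Tc^*$. Therefore
\[
\ell_k=r(x^*)-r(x)+p^{*T}(c_k-c^*)\le(p-p^*)^T(c^*-c_k)\le2\tau_k\epsilon_k\,\omega(d,\epsilon_k).
\]
If $\epsilon_k\le\underline d/6$, Lemma~\ref{lem:omega} bounds the average of $\ell_k$ by $C\tau_k\epsilon_k^2$. Otherwise, the definition of $\ell_k$ gives $\ell_k\le C\tau_k(1+\epsilon_k)\le C\tau_k\epsilon_k^2$. In both cases the average is at most $C\bar Z_k^2$. Taking expectations, the average regret is at most $C\kappa\le C(1+\log(n/B))$.

\emph{The number of delayed orders.} Let $k\in\{1,2\kappa\}$, and let $S$ be the first $t$ orders of $E_k$. The last of them is delayed only if it is not $(\rho_t+t\|d_k-d\|)$-stable in $\LP(S,td)$. By \eqref{eq:track}, this radius is at most $\rho_t+C_1t\bar Z_k/\sqrt{\tau_k}$, which does not depend on $d$. By Theorem~\ref{thm:stable} and \eqref{eq:sum}, the block delays at most $C\sqrt{B\log B}+C\bar Z_k\sqrt B$ orders on average over $d$. Taking expectations completes the proof. \qed

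\section{Conclusion}\label{sec:concl}
An online policy can reproduce the offline optimum of an allocation LP while answering all but about $\sqrt n$ customers on arrival. This holds for arbitrary data at most budgets, and at every budget in the standard models. In general, substantially fewer delays do not suffice even for bounded regret. Most of the benefit of delay thus comes from a small set of marginal orders, and sensitivity analysis identifies these orders as they arrive.

Three questions remain. The first is the correct dependence on $m$ in Theorem~\ref{thm:stable}, together with the complexity of the stability test when $m$ is large. The second concerns the window $\sqrt{n/\log n}<w<\sqrt{n\log n}$, where our bounds on the averaged regret match only up to an additive $O(\log\log n)$. The third is empirical: our results are theoretical, and the radius $\rho_t$ that works best in practice has yet to be tested.

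\appendix
\section{Proofs of the Lemmas}
\subsection{Proof of Lemma~\ref{lem:basic}}
For (a), the allocation $x|_{S'}$ is feasible for the stated budget. If another feasible allocation on $S'$ had a higher score, combining it with $x$ outside $S'$ would give a feasible allocation for $\LP(S,c)$ with a higher score than $x$. Part (b) follows from Lemma~\ref{lem:generic} with $t'$ large. That lemma is proved below, independently of this one. \qed

\subsection{Proof of Lemma~\ref{lem:vc}}
On any $k$ orders, the vectors $a_j(p)$ are constant on each face of an arrangement of at most $kL^2$ hyperplanes in $\R^m$. There are at most $Ck^m$ faces. So, for each coordinate, the functions $j\mapsto a_j(p)$ form a $[0,1]$-valued VC-subgraph class whose index is bounded in terms of $m$ and $L$. For such a class, the supremum of the centered sum over $t$ i.i.d.\ samples has second moment at most $Ct$ \citep[Theorems 2.6.7 and 2.14.1]{VW}. This settles the i.i.d.\ model.

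The expectation of a convex function of a sum of vectors drawn without replacement is at most its expectation for draws with replacement; see \citet[Theorem 4]{Hoeff} and \citet{GN}. Since $Z(S)^2$ is a convex function of the sum of the vectors $(a_j(p))_p$, the random-order case follows. \qed

\subsection{Proof of Lemma~\ref{lem:price}}
We have $\nabla g(p)=d-\psi(p)$. Convexity and the Hessian condition give
\[
\nabla g(p)^T(p-p^*)\ge g(p)-g(p^*)\ge\gamma\|p-p^*\|\min\{1,\|p-p^*\|\}.
\]
Let $x=x(S_t,c)$. By complementary slackness, $(c-a(x))^T(p-p^*)\le0$. Since the rewards have conditional densities, almost surely no price creates a tie in more than $m$ orders. So $\|a(x)-t\psi(p)\|\le mZ(S_t)\sqrt t$. It follows that
\[
t\,\nabla g(p)^T(p-p^*)\le m\bigl(\|td-c\|+mZ(S_t)\sqrt t\bigr)\|p-p^*\|.
\]
The two displays prove the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:generic}}
For (a), by duality the supported allocations with consumption $c$ are the maximizers of $r(y)$ subject to $a(y)=c$, and one price supports all of them. The difference of two maximizers sums to zero on each class at that price and has zero consumption. By genericity, it vanishes.

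The set of all supported allocations is a finite union of faces of a product of simplices, so it is compact. The map $a(\cdot)$ is a continuous bijection from this set onto $P$, so its inverse is continuous. Each fractional order supplies a difference $a_o-a_{o'}$ of two options in one class. By genericity these differences are linearly independent, so there are at most $\dim V$ of them.

For (b), rank the dummy options after the original ones, and number all options $k(o)=1,2,\dots$ by rank. Replace $r_o$ by $r_o+\epsilon^{k(o)}$, where $\epsilon>0$ is small.

There are finitely many ways to partition the menus into classes. For each partition that admits nonzero weights $\lambda$ violating genericity, fix one such $\lambda$. If the partition occurs at a price $p$, then $\sum_o\lambda_o\Delta_o(p)=0$, and therefore $\sum_o\lambda_o(r_o+\epsilon^{k(o)})=0$. The left side is a nonzero polynomial in $\epsilon$. So the system is generic for all small $\epsilon>0$.

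As $c$ varies, the edges of the polytopes $\{y:a(y)=c\}$ have only finitely many directions, since the constraint matrix is fixed. For small $\epsilon$, each of these directions increases the perturbed reward exactly when it increases the unperturbed score. Hence $y(c)$ is the allocation with the highest score, for all $c$ at once. If $c\in[0,t']^m$, the dummy orders can absorb the slack of any feasible allocation of $\LP(S,c)$. They have zero unperturbed reward and are ranked last, so $y(c)|_S=x(S,c)$. \qed

\subsection{Proof of Lemma~\ref{lem:omega}}
Let $f(d)$ be the value of $\LP(I,nd)$ divided by $n$. The function $f$ is concave, optimal prices are supergradients of it, and it is $C$-Lipschitz on $[\underline d/2,\infty)^m$. Let $Q=[-1,1]^m$. Fix a supergradient $p$ at $d$, and let $h(u)=f(d)+p^Tu-f(d+u)$. This function is convex and nonnegative.

Any subgradient $\eta$ of $h$ at a point of $\epsilon Q$ satisfies $\epsilon\|\eta\|_1\le\sup_{2\epsilon Q}h$. For $u\in2\epsilon Q$, the value $h(u)$ is at most the average of $h$ over $u+\epsilon Q$, which is at most $3^m$ times its average over $3\epsilon Q$. With $U$ uniform on $3\epsilon Q$, we obtain
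\[
\omega(d,\epsilon)\le\frac{3^m}{\epsilon}\,\E\bigl[2f(d)-f(d+U)-f(d-U)\bigr].
\]
Fix $U$, and integrate the second difference along any chord of $[\underline d,1]^m$ parallel to $U$. The interior terms cancel. What remains is an integral of first differences over an interval of length $\|U\|_2$ at each end, which is at most $C\|U\|_2^2\le C\epsilon^2$. Integrating over the chords proves the lemma. \qed

\section{Proofs of the Propositions}
\subsection{Proof of Proposition~\ref{prop:lb}}
Write $r_j=\phi(U_j)$, where the $U_j$ are i.i.d.\ uniform on $(0,1)$ and $\phi$ is positive and strictly decreasing. Let $\eta=30(\sqrt n+w)/n$. By the choice of constants, we may assume that $\eta\le\min\{d,1-d\}/20$. Call order $j\le h$ \emph{marginal} if $|U_j-d|\le\eta$. By the inequalities of Chebyshev and Markov, the following all hold with probability at least $1/2$:
\begin{enumerate}
\item[(i)] There are at least $h\eta$ marginal orders.
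\item[(ii)] For $u=d\pm2\eta$, the number of $j\le h$ with $U_j\le u$ is within $n\eta$ of $hu$.
\item[(iii)] At most $h\eta/2$ orders are waiting after period $h$.
\end{enumerate}
Condition on such a history. At least $h\eta/2$ marginal orders have already been decided.

Suppose that at least half of them have $x_j\ge1/2$. By the standard lower bound on binomial tails, with probability at least $\gamma e^{-Cn\eta^2}$, the number of $j>h$ with $U_j\le d-2\eta$ exceeds its mean by at least $3n\eta$. In that case at least $nd$ orders have $U_j\le d-2\eta$, so some optimal offline price is at least $\phi(d-2\eta)$. By \eqref{eq:gap}, the policy loses at least
\[
\tfrac18h\eta\,\bigl(\phi(d-2\eta)-\phi(d-\eta)\bigr)>0 .
\]
Otherwise, at least half of them have $x_j\le1/2$. With the same probability bound, at most $nd$ orders have $U_j\le d+2\eta$. Some optimal price is then at most $\phi(d+2\eta)$, and the loss is at least $\frac18h\eta\,(\phi(d+\eta)-\phi(d+2\eta))>0$.

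Since $n\eta^2\le C(1+w^2/n)$, part (a) follows. For (b), choose $\phi$ with values in $(0,1)$ so that both differences are at least $1/3$, and use $h\eta\ge\sqrt n$. \qed

\subsection{Proof of Proposition~\ref{prop:every}}
By \eqref{eq:sum}, it suffices to show that order $t$ is delayed with probability at most $C\rho_t/t$.

\emph{Part (a).} Let $x=x(S_t,td)$ and $y=x(S_t,c)$, where $\|c-td\|\le\rho_t$. We first bound the number of orders on which $x$ and $y$ differ. Write each $y_j-x_j$ as a sum of moves of mass from options where $x$ is larger to options where $y$ is larger. A move from $o$ to $o'$ has \emph{type} $(a_o,a_{o'})$. Let $z\ge0$ list the total mass moved for each type, together with the positive and negative parts of the change in slack. Then $Hz=c-td$, where $H$ has the columns $a'-a$ for $a,a'\in\mathcal A$ and the columns $\pm e_i$.

No nonzero $z'$ satisfies $0\le z'\le z$ and $Hz'=0$. Otherwise, carrying out the corresponding fraction of each move would give a direction $\lambda\ne0$ such that $x+\lambda$ is feasible for the budget $td$ and $y-\lambda$ is feasible for the budget $c$. One of these two changes would raise the score.

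By the Minkowski--Weyl theorem, $z$ is therefore a convex combination of vertices of $\{z\ge0:Hz=c-td\}$. Hence $\|z\|_1\le C_{\mathcal A}\rho_t$, where $C_{\mathcal A}$ depends only on $\mathcal A$. For matching, $H$ is totally unimodular and we can take $C_{\mathcal A}=m^2$. At most $2m$ orders are fractional in $x$ or $y$, and every other changed order contributes $1$ to $\|z\|_1$. So $x$ and $y$ differ on at most $\ell=\lceil C_{\mathcal A}\rho_t\rceil+2m$ orders.

We next place these orders in a small set that does not depend on $c$. For each type $(a,a')$, consider the orders that are pure in $x$ with consumption $a$ and that have another option with consumption $a'$. Sort them by the largest change in score that a switch to such an option gives, and mark the best $\ell$ of them, or all if there are fewer.

Suppose that an unmarked order $j$ is pure in $x$ with option $o$, and that $y_j$ puts mass on some $o'\ne o$. Since $j$ has changed, one of the $\ell$ marked orders of type $(a_o,a_{o'})$ is unchanged in $y$. Starting from $y$, move a little mass of $j$ from $o'$ back to $o$, and move the same mass of that marked order along its best switch. The consumption stays the same and the score does not decrease. This contradicts the uniqueness of $y$.

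So every unstable order is either marked or fractional in $x$, and there are at most $|\mathcal A|^2\ell+m$ of them. Given the set $S_t$, order $t$ is a uniformly random element of it. The bound follows.

\emph{Part (b).} The case $t=1$ is trivial, so let $t\ge2$. If order $t$ is delayed, then by Lemma~\ref{lem:basic}(b) its accepted fraction $x_t$ lies in $(0,1)$ at some budget $c$ with $\|c-td\|\le\rho_t$. An optimal price $p$ of $\LP(S_t,c)$ then satisfies $r_t=a_t^Tp$. By \eqref{eq:gap}, it is also optimal for $\LP(S_{t-1},c-x_ta_t)$. Lemma~\ref{lem:price} gives
\[
\min\{1,|r_t-a_t^Tp^*|\}\le\eta_t:=C\bigl(\rho_t+Z(S_{t-1})\sqrt t\bigr)/t .
\]
The variable $\eta_t$ is independent of order $t$, so this event has probability at most $(1+2\beta)\E\eta_t$. By Lemma~\ref{lem:vc} and $\rho_t\ge\sqrt t$, this is at most $C\rho_t/t$. \qed

\subsection{Proof of Proposition~\ref{prop:bad}}
With equal probability, let an order be \emph{large}, with $r=a=1$, or \emph{small}, with $a=n^{-1/2}$ and $r=a/2$. Let $h=\lfloor n/2\rfloor$. With probability at least $5/8$, the number of large orders among the first $h$ is within $\sqrt n$ of $h/2$, and at most $n/10$ orders are waiting after period $h$. For large $n$, at least $n/10$ small orders have then been decided.

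Condition on such a history. By the central limit theorem, each of the following two events has probability at least $\gamma$. In the first, there are at least $n/2$ large orders in total, so the price $1$ is optimal. In the second, there are at most $n/2-\sqrt n$ large orders, so everything fits and the price $0$ is optimal. By \eqref{eq:gap}, a small order with accepted fraction $x$ loses $xn^{-1/2}/2$ in the first event and $(1-x)n^{-1/2}/2$ in the second. The regret is therefore at least $\frac58\cdot\frac n{10}\cdot\frac{\gamma}{2\sqrt n}=\gamma\sqrt n/32$. \qed

\end{document}
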